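\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\HH}{\mathcal H}
\newcommand{\RV}{\mathcal{RV}}
\newcommand{\MES}{\mathrm{MES}}
\newcommand{\MME}{\mathrm{MME}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\eps}{\varepsilon}
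\newcommand{\dd}{\,\mathrm d}

\title{Worst-case risk contagion under monotone aggregation:\\ a conservation law for tail dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most risks are aggregates of many others. Suppose that $Z_1$ is an increasing function of the first coordinates, and $Z_2$ an increasing function of the second coordinates, of any number of independent pairs with copula $C$. We determine how much tail dependence can arise in this way. If $C(u,u)=u$ at an interior point, or if one of the two tail dependence coefficients of $C$ (taken as upper limits) is one, then $(Z_1,Z_2)$ can be arbitrarily close to comonotone. In all other cases aggregation creates no tail dependence: the supremum of the joint tail over all aggregates has the same tail dependence function as $C$, whenever the latter exists. In these cases asymptotic tail independence is preserved uniformly over all aggregates, and so is its decay at a polynomial rate, possibly with a smaller exponent. Versions of these results hold for any number of risks and for copulas that change with the past. For a common continuous margin that is regularly varying with index $-\alpha<-1$, we find the growth exponents of the worst-case Marginal Mean Excess and Marginal Expected Shortfall. The latter exponent is at least $\rho^2/(\alpha-1+\rho^2)$, where $\rho$ is the monotone correlation of $C$, with equality for Gaussian and Marshall--Olkin models.

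\medskip\noindent\emph{AMS subject classifications:} Primary 60G70, 62H05; secondary 60E15, 60G42, 91G70.

\noindent\emph{Keywords:} aggregation, asymptotic tail independence, expected shortfall, Hellinger process, hidden regular variation, hypercontractivity, mean excess, systemic risk.
\end{abstract}

\section{Introduction}\label{sec:intro}

Heavy-tailed losses in finance, insurance and environmental science are often \emph{asymptotically tail independent}: given that one loss is extreme, another is unlikely to be equally extreme. Das and Fasen \cite{DF} showed that such risks can nevertheless be contagious. Let $\VaR_{1-p}$ denote the $(1-p)$-quantile. For a non-negative vector $\bZ=(Z_1,Z_2)$ they studied the \emph{Marginal Mean Excess} and the \emph{Marginal Expected Shortfall},
\begin{align*}
\MME(p)&=\E\big[(Z_1-\VaR_{1-p}(Z_2))_+\mid Z_2>\VaR_{1-p}(Z_2)\big],\\
\MES(p)&=\E\big[Z_1\mid Z_2>\VaR_{1-p}(Z_2)\big].
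\end{align*}
Suppose the margins are equal and have tail index $\alpha>1$. If $\bZ$ has tail dependence function $R$, then by Cai et al.\ \cite{CEHZ}
\begin{equation}\label{eq:cai}
\lim_{p\downarrow0}\frac{\MES(p)}{\VaR_{1-p}(Z_1)}=\int_0^\infty R(x^{-\alpha},1)\dd x .
\end{equation}
Under asymptotic tail independence this limit is zero. Under hidden regular variation with index $\alpha_0$ and integrability conditions, both measures are then of order $p^{-(1+\alpha-\alpha_0)/\alpha+o(1)}$; see \cite{DF}, and also \cite{CM,DF2}.

The risks to which these measures are applied are aggregates. A yearly loss accumulates daily losses, an insurer's loss combines layers of many regional claims, and a drawdown or a workload depends on a whole history. Dependence, on the other hand, is modeled and estimated for single days or regions. If $(X_k^{(1)},X_k^{(2)})$, $k\ge1$, are these elementary pairs, the risks of interest are
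\begin{equation}\label{eq:agg}
Z_1=f_1\big(X_1^{(1)},X_2^{(1)},\dots\big),\qquad Z_2=f_2\big(X_1^{(2)},X_2^{(2)},\dots\big)
\end{equation}
with increasing functions $f_1,f_2$. Since weak dependence already matters for one pair, we ask whether it can add up over many pairs. Can aggregation turn asymptotic tail independence into tail dependence, and how large can the MME and the MES become?

Let the pairs be independent with copula $C$. Let $\Gamma(u,v)$ be the supremum of the survival copulas of all vectors \eqref{eq:agg} with continuous margins. The supremum is taken at each level separately, so the aggregate may be tailored to the level. Call $C$ \emph{separated} if $C(u,u)<u$ on $(0,1)$ and both tail dependence coefficients, taken as upper limits, are less than one. Our main results are as follows.
\begin{enumerate}
\item If $C$ is not separated, then $\Gamma(u,v)=\min(u,v)$. If $C$ is separated and has tail dependence function $R$, then
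\begin{equation}\label{eq:law}
\lim_{t\downarrow0}\Gamma(tx,ty)/t=R(x,y).
\end{equation}
Thus no aggregate is more tail dependent than a single pair (Theorem \ref{thm:main}).
\item We have $\Gamma(t,t)=O(t^{1+b})$ for some $b>0$ if and only if $C$ is separated and one pair satisfies a bound of this form (Corollary \ref{cor:poly}). For separated $C$, subpolynomial rates, measured against the geometric mean of the two levels, are conserved on the logarithmic scale (Theorem \ref{thm:rate}). For logarithmic rates, under an off-diagonal bound, the hidden tail function is conserved exactly (Theorem \ref{thm:hidden}).
\item For equal continuous margins with tail index $\alpha>1$, the worst-case MES is $p^{-\theta+o(1)}$, where $\theta$ solves a variational problem for one pair. We characterize when $\theta<1/\alpha$ and when $\theta>0$, and we give the exponent of the MME. In the setting of \eqref{eq:law}, formula \eqref{eq:cai} also holds for the worst case (Theorem \ref{thm:mes}).
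\end{enumerate}
Theorems \ref{thm:main} and \ref{thm:rate} are proved for $d\ge2$ risks on general ordered spaces, and the dependence within each factor may be chosen according to the past.

Earlier work in extreme value theory treats particular aggregates under regular variation: additive models \cite{DF,DF2}, sums and L\'evy processes \cite{DF3}, random linear maps \cite{DFK} and diagonal recurrence equations \cite{MW}. The recent paper \cite{DNV} fixes an increasing aggregation function and varies the dependence, which is the opposite of our problem.

Bounds that hold for all functions come from two other sources. The first is the tensorization of maximal correlation by Witsenhausen \cite{W}; see \cite{KS,EG} for the monotone version. It bounds the tail dependence coefficient of an aggregate by a correlation. That bound stays positive for positively dependent pairs, even asymptotically tail independent ones. The second is hypercontractivity \cite{AG,Nelson}, with Borell's exact result \cite{Borell} in the Gaussian case. Its relation to spectral gaps is discussed in \cite{Miclo}. Orlicz versions for semigroups are in \cite{BCR}, and a version for global functions under resampling noise is in \cite{KLLM}. Classical hypercontractivity requires polynomial decay for \emph{all} pairs of small sets. It therefore fails for every copula with tail dependence in some corner, including the Student, Gumbel, Clayton and Marshall--Olkin copulas. To our knowledge \eqref{eq:law} is new, even for $R\equiv0$.

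Our proof adapts the Hellinger process method behind Kakutani's dichotomy \cite{Kakutani} and the contiguity criteria in \cite[Chapters IV and V]{JS}. We reveal the factors one at a time and follow the conditional probability that each risk is extreme. Separation prevents these probabilities from climbing together in many moderate steps. To first order they must therefore jump at the same factor, and the tail dependence of that factor bounds the chance of such a jump.

Section \ref{sec:prelim} contains the assumptions and the basic inequality for one factor. The joint tail of aggregates is studied in Section \ref{sec:tail}. The MME and the MES are treated in Section \ref{sec:mes}, together with examples, and Section \ref{sec:concl} concludes. Throughout, increasing means non-decreasing, and $\ov u=(u_1\cdots u_d)^{1/d}$ for $u\in[0,1]^d$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tail dependence and hidden regular variation}\label{sec:rv}

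We write $\RV_\gamma$ for the functions that are regularly varying at infinity with index $\gamma$; see \cite{BGT}. A survival copula $\wh C$ has \emph{tail dependence function} $R$ if $\wh C(tx)/t\to R(x)$ as $t\downarrow0$ for all $x\in(0,\infty)^d$. For $d=2$, asymptotic tail independence means $R\equiv0$.

Suppose a pair has equal continuous margins with tail index $\alpha$, and hidden regular variation \cite{Resnick} with index $\alpha_0\ge\alpha$. Then $\wh C(t,t)$ is regularly varying at zero with index $\alpha_0/\alpha$. Moreover $\wh C(tx,ty)/\wh C(t,t)$ converges to a \emph{hidden tail function} $T(x,y)$, which describes the hidden limit measure on the uniform scale. In particular, $\alpha_0>\alpha$ implies $\wh C(t,t)=O(t^{1+b})$ for some $b>0$.

The function $R$ is concave, and so is $T$ when it is homogeneous of order one. Indeed, each is then the distribution function of a measure on $[0,\infty)^d\setminus\{0\}$ that is homogeneous of order one. In polar coordinates such a function has the form $\int\min_j(x_j/w_j)\,S(\mathrm dw)$.

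\subsection{Assumptions}

Let $d\ge2$. For $j=1,\dots,d$ let $E_j$ be a standard Borel space with a partial order and a probability measure $\mu_j$. An \emph{upper set} is a measurable set with increasing indicator. If the order is equality, then every function is increasing, so arbitrary measurable aggregation is a special case. Fix a non-empty set $\Q$ of laws on $E_1\times\dots\times E_d$ with margins $\mu_1,\dots,\mu_d$.

\begin{Assumption}[Factors]\label{A}
The factors $\bX_k=(X_k^{(1)},\dots,X_k^{(d)})$, $k\ge1$, are adapted to a filtration $(\F_k)_{k\ge0}$. The conditional law of $\bX_k$ given $\F_{k-1}$ belongs to $\Q$ almost surely.
\end{Assumption}

This is assumed throughout. It covers independent factors with laws in $\Q$, and also dependence that reacts to the past. It implies that for each $j$ the variables $X_i^{(j)}$, $i>k$, are iid and independent of $\F_k$.

An \emph{aggregate} is a vector $\bZ$ with $Z_j=f_j(X_1^{(j)},X_2^{(j)},\dots)$, where $f_j$ is measurable, increasing in each argument and almost surely finite. Events $A_1,\dots,A_d$ are \emph{aggregate events} if their indicators form an aggregate. For $u\in[0,1]^d$ define
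\begin{align*}
\Gamma_1(u)&=\sup\{Q(B_1\times\dots\times B_d):\ Q\in\Q,\ B_j\subset E_j\text{ upper sets},\ \mu_j(B_j)\le u_j\},\\
\Gamma(u)&=\sup\{\Pr(A_1\cap\dots\cap A_d):\ A_j\text{ aggregate events},\ \Pr(A_j)\le u_j\}.
\end{align*}
The second supremum also runs over all factor sequences satisfying Assumption \ref{A}. Clearly $\Gamma_1(u)\le\Gamma(u)\le\min_ju_j$. By interleaving two independent factor sequences and intersecting their events we get
\begin{equation}\label{eq:super}
\Gamma(u_1v_1,\dots,u_dv_d)\ge\Gamma(u)\Gamma(v).
\end{equation}

\begin{Assumption}[Separation]\label{B}
There is $\delta\in(0,1]$ such that, whenever $\bX$ has a law in $\Q$ and $A_j=\{X^{(j)}\in B_j\}$ with upper sets $B_j$,
\[
\Pr\Big(\bigcup_jA_j\Big)-\Pr\Big(\bigcap_jA_j\Big)\ge\delta\sum_j\Pr(A_j)(1-\Pr(A_j)).
\]
\end{Assumption}

\begin{Assumption}[Copula model]\label{C}
Each $E_j$ is $(0,1)$ with the usual order and the uniform law, and $\Q$ consists of one copula $C$, with survival copula $\wh C$.
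\end{Assumption}

Under Assumption \ref{C} the factors are iid and $\Gamma_1=\wh C$. Moreover
\begin{equation}\label{eq:supcop}
\Gamma(u)=\sup_{\bZ}\wh C_{\bZ}(u),
\end{equation}
where $\wh C_{\bZ}$ is the survival copula of $\bZ$ and the supremum is over aggregates with any prescribed continuous margins. To see this, take aggregate events $A_j$ and shift the indices so that they do not involve the first factor. Then $\1_{A_j}+X_1^{(j)}$ has a continuous law, takes its largest values on $A_j$, and can be transformed monotonically to the prescribed margin.

\begin{Lemma}\label{lem:sep}
Let $d=2$ and let Assumption \ref{C} hold. Then Assumption \ref{B} holds if and only if
\[
C(u,u)<u\ \text{ for }0<u<1,\qquad\limsup_{u\downarrow0}\frac{C(u,u)}u<1,\qquad\limsup_{u\downarrow0}\frac{\wh C(u,u)}u<1 .
\]
\end{Lemma}
\begin{proof}
Let $\Delta(u,v)$ be the probability of the symmetric difference of $\{X^{(1)}>1-u\}$ and $\{X^{(2)}>1-v\}$. Then $\Delta(u,u)=2(u-\wh C(u,u))=2(1-u-C(1-u,1-u))$. By continuity, the three conditions hold exactly when $\Delta(u,u)\ge\kappa u(1-u)$ for some $\kappa>0$. So they are necessary. Conversely, $\Delta(u,u)\le\Delta(u,v)+|u-v|\le2\Delta(u,v)$, and likewise for $\Delta(v,v)$. This gives Assumption \ref{B} with $\delta=\min(\kappa/4,1)$.
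\end{proof}

For $d>2$, Assumption \ref{B} holds as soon as it holds for every pair of coordinates. It enters our upper bounds only through the next lemma, whose first step is a Cheeger-type argument as in \cite{LS}.

\begin{Lemma}\label{lem:one}
Let Assumption \ref{B} hold and put $c=\delta^2/(128d^2)$. Let $\bX$ have a law in $\Q$, and let $L_j\ge0$ be an increasing function of $X^{(j)}$ with $\E L_j=1$. Define
\[
g=(L_1\cdots L_d)^{1/d},\qquad h=\sum_j\E(\sqrt{L_j}-1)^2 .
\]
\begin{enumerate}
\item[(a)] We have $\E g\le1-ch$.
\item[(b)] For $K\ge1$ and $\eta=c/(4K)$ we have $\E[g^{1+\eta}\1_{\{g\le K\}}+g\1_{\{g>K\}}]\le1$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Put $Y_j=\sqrt{L_j}$ and $D=\max_jY_j-\min_jY_j$. Let $m$ be a median of $Y_1$ and $\sigma=\|Y_1-m\|_2$. The variable $W_j=(Y_j-m)|Y_j-m|$ is increasing in $X^{(j)}$, and $W_1$ has median zero. Apply Assumption \ref{B} to the events $\{W_j>r\}$ and integrate over $r$:
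\[
\E\big[\max_jW_j-\min_jW_j\big]\ge\delta\int\Pr(W_1>r)\Pr(W_1\le r)\dd r\ge\frac\delta2\,\E|W_1|=\frac\delta2\sigma^2 .
\]
The left side is at most $2\E[D(|Y_1-m|+D)]\le2\|D\|_2(\sigma+\|D\|_2)$. Hence $\sigma\le8\|D\|_2/\delta$. The same holds for every coordinate, so $\operatorname{Var}Y_j\le64\delta^{-2}\E D^2$. Since $\E(Y_j-1)^2=2(1-\E Y_j)\le2\operatorname{Var}Y_j$, we get $h\le128d\delta^{-2}\E D^2$.

Replace the largest and the smallest $L_j$ by their geometric mean. This leaves $g$ unchanged and lowers the sum by $D^2$, so $dg\le\sum_jL_j-D^2$. Taking expectations gives (a).

(b) From $g^\eta\le1+\eta(g-1)$ we get $g^{1+\eta}\le g+\eta(g-1)+\eta(g-1)^2$. We have $\E[(g-1)\1_{\{g\le K\}}]\le\E g-1\le0$. Since $g$ lies between the smallest and the largest $L_j$, on $\{g\le K\}$ we also have
\[
(g-1)^2\le4K(\sqrt g-1)^2\le4K\sum_j(Y_j-1)^2 .
\]
The expectation in (b) is therefore at most $1-ch+4K\eta h=1$.
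\end{proof}

\section{Asymptotic behavior of the joint tail}\label{sec:tail}

\subsection{Conservation of tail dependence}

For $x\in(0,\infty)^d$ let $R_1(x)=\limsup_{t\downarrow0}\Gamma_1(tx)/t$, and put
\[
R^*(x)=\sup\Big\{\sum_{i=1}^nR_1(y^i):\ n\ge1,\ y^i\in(0,\infty)^d,\ \sum_{i=1}^ny^i\le x\Big\}.
\]
The function $R^*$ is increasing, homogeneous of order one and superadditive. It is the least concave majorant of $R_1$.

\begin{Theorem}\label{thm:main}
Let Assumption \ref{A} hold.
\begin{enumerate}
\item[(a)] If Assumption \ref{B} fails, then $\Gamma(u)=\min_ju_j$ for all $u\in[0,1]^d$.
\item[(b)] If Assumption \ref{B} holds, then
\[
\lim_{t\downarrow0}\frac{\Gamma(tx)}t=R^*(x),\qquad x\in(0,\infty)^d .
\]
If moreover Assumption \ref{C} holds and $\wh C$ has tail dependence function $R$, then $R^*=R$.
\end{enumerate}
In particular, $\Gamma(t,\dots,t)=o(t)$ if and only if Assumption \ref{B} holds and $\Gamma_1(t,\dots,t)=o(t)$.
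\end{Theorem}

The following notation is used in the whole section. Fix aggregate events $A_1,\dots,A_d$ of positive probability, and put $A=\bigcap_jA_j$ and $\pi=\max_j\Pr(A_j)$. Define
\[
M_{j,k}=\Pr(A_j\mid\F_k),\qquad L_{j,k}=\frac{M_{j,k}}{M_{j,k-1}},\qquad G_k=\Big(\prod_jM_{j,k}\Big)^{1/d},\qquad g_k=\Big(\prod_jL_{j,k}\Big)^{1/d},
\]
with $L_{j,k}=1$ if $M_{j,k-1}=0$. By Assumption \ref{A}, $M_{j,k}$ is obtained by integrating out $X_i^{(j)}$, $i>k$. It is therefore an increasing function of $X_1^{(j)},\dots,X_k^{(j)}$ alone, and $M_{j,0}=\Pr(A_j)$. Given $\F_{k-1}$, the ratio $L_{j,k}$ is an increasing function of $X_k^{(j)}$ with mean one. Under Assumption \ref{B}, Lemma \ref{lem:one} thus applies conditionally, with
\[
h_k=\sum_j\E\big[(\sqrt{L_{j,k}}-1)^2\mid\F_{k-1}\big].
\]
We have $G_k=G_0g_1\cdots g_k$ and $\Pr(A)\le G_0\le\pi$. Almost surely on $A$, all $G_k$ are positive and $G_k\to1$. For a threshold $K>1$ let
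\[
\tau_j=\inf\{k:L_{j,k}>K\},\qquad J_K=\{\tau_1=\dots=\tau_d<\infty\}.
\]

\begin{Lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] Let $\xi>1$. Outside a subset of $A$ of probability at most $d^2\pi/\xi$, we have on $A$ that $L_{j,k}\le\xi^2L_{l,k}$ for all $j,l,k$.
\item[(b)] If $a\in[0,\infty)^d$ and $\Gamma_1(q)\le\sum_ja_jq_j$ for all $q\in[0,1/K]^d$, then $\Pr(A\cap J_K)\le\sum_ja_j\Pr(A_j)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Let $\sigma$ be the first $k\ge0$ with $M_{j,k}>\xi M_{l,k}$. Then
\[
\Pr(A_l,\sigma<\infty)=\E[M_{l,\sigma}\1_{\{\sigma<\infty\}}]\le\xi^{-1}\E[M_{j,\sigma}\1_{\{\sigma<\infty\}}]\le\pi/\xi .
\]
If $\sigma=\infty$ for all pairs $(j,l)$, the claimed inequalities hold.

(b) Put $N_{j,k}=M_{j,k}\1_{\{\tau_j=k\}}$. Conditioning on $\F_k$ gives $\Pr(A\cap J_K)\le\sum_k\E\min_jN_{j,k}$. Given $\F_{k-1}$, the variable $N_{j,k}$ is increasing in $X_k^{(j)}$. By Markov's inequality it is positive with conditional probability at most $1/K$. Apply the hypothesis to the events $\{N_{j,k}>r\}$ and integrate over $r>0$. This yields $\E\min_jN_{j,k}\le\sum_ja_j\E N_{j,k}$. Finally, $\sum_k\E N_{j,k}=\Pr(A_j,\tau_j<\infty)$.
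\end{proof}

The next proposition is a single big jump principle for dependence. It assumes neither heavy tails nor any additive structure.

\begin{Proposition}\label{prop:jump}
Let Assumption \ref{B} hold, and let $\eps\in(0,1)$ and $K_0>1$. There is $\pi_0>0$, depending only on $d,\delta,\eps,K_0$, with the following property. For any aggregate events with $\pi\le\pi_0$ there is $K\ge K_0$ such that $\Pr(A\setminus J_K)\le4\eps\pi$.
\end{Proposition}
\begin{proof}
Choose $v$ with $e^{-cv}\le\eps$, then $\xi\ge\max(K_0,d^2/\eps)$, and an integer $N\ge4v/\eps$. Put $K_m=4\xi^{4m-2}$ for $m=1,\dots,N$. Let $\eta=c/(4K_N)$ and $\pi_0=\eps^{1/\eta}$.

\textbf{Step 1.} Let $V_k=h_1+\dots+h_k$, which is $\F_{k-1}$-measurable. By Lemma \ref{lem:one}(a), $G_ke^{cV_k}$ is a supermartingale. Fatou's lemma gives
\[
\Pr(A,\ V_\infty>v)\le G_0e^{-cv}\le\eps\pi .
\]

\textbf{Step 2.} By Lemma \ref{lem:one}(b), $G_k^{1+\eta}\1_{\{g_1,\dots,g_k\le K_N\}}$ is a supermartingale. Hence
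\[
\Pr(A,\ g_k\le K_N\text{ for all }k)\le G_0^{1+\eta}\le\eps\pi .
\]

\textbf{Step 3.} Let $\nu$ be the number of indices $k$ with $L_{1,k}>4$. Since $y\le4(\sqrt y-1)^2$ for $y>4$,
\begin{align*}
\E[\nu\1_{A_1}\1_{\{V_\infty\le v\}}]
&\le\sum_k\E\big[M_{1,k-1}L_{1,k}\1_{\{L_{1,k}>4\}}\1_{\{V_k\le v\}}\big]\\
&\le4\sum_k\E\big[M_{1,k-1}h_k\1_{\{V_k\le v\}}\big]
=4\,\E\Big[\1_{A_1}\sum_kh_k\1_{\{V_k\le v\}}\Big]\le4v\pi .
\end{align*}
The $N$ intervals $I_m=(K_m\xi^{-2},K_m\xi^2]$ are disjoint subsets of $(4,\infty)$. So for some $m$,
\[
\Pr(A_1,\ V_\infty\le v,\ L_{1,k}\in I_m\text{ for some }k)\le4v\pi/N\le\eps\pi .
\]

\textbf{Step 4.} Take $K=K_m$. Remove from $A$ the events of Steps 1--3 and the exceptional set of Lemma \ref{lem:tools}(a). Their total probability is at most $4\eps\pi$. On the rest of $A$, the time $k=\min_j\tau_j$ is finite by Step 2. Suppose that the $\tau_j$ are not all equal. Then $L_{j,k}>K\ge L_{l,k}$ for some $j,l$, and Lemma \ref{lem:tools}(a) gives $L_{1,k}\in I_m$. This was excluded in Steps 1 and 3.
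\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) If Assumption \ref{B} fails, there is a sequence of laws in $\Q$ and upper sets whose indicators $I_j$ satisfy $\E(I_j-I_l)^2=o(\max_i\operatorname{Var}I_i)$ for all $j,l$. Their variances are then asymptotically equal and their correlations tend to one. For a fixed member of the sequence, take iid factors and sum the indicators over the first $n$ of them. These sums are aggregates. After standardization they converge in law to a Gaussian vector with the correlations of the $I_j$. Letting these correlations tend to one proves (a).

(b) \emph{Lower bound.} Let $\sum_{i\le n}y^i\le x$ and fix a small $t$. For each $i$ choose $t_i$, a law in $\Q$, and upper sets with marginal probabilities at most $t_iy^i_j$ and joint probability $p_i$. We can do this along a sequence on which $t_i\to0$ and $p_i/t_i\to R_1(y^i)$. Use $\lfloor t/t_i\rfloor$ independent factors of the $i$th kind, and let $A_j$ be the union of all their $j$th events. Then $\Pr(A_j)\le tx_j$ and $\Pr(A)\ge1-\exp(-\sum_i\lfloor t/t_i\rfloor p_i)$. Hence $\Gamma(tx)\ge1-e^{-tR^*(x)}$.

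\emph{Upper bound.} Since $R^*$ is concave, increasing and homogeneous, there is $a\in[0,\infty)^d$ with $a\cdot x=R^*(x)$ and $a\cdot y\ge R_1(y)$ for all $y$. Fix $\eps\in(0,1)$ and an integer $m\ge1$ with $\sum_ja_j/m\le\eps/2$. For $q\ne0$ put $r=\max_jq_j$, and round $q/r$ up to a point $y$ of the finite grid $\{1/m,\dots,1\}^d$. If $r$ is small enough, say $r\le1/K_0$, then
\begin{equation}\label{eq:grid}
\Gamma_1(q)\le\Gamma_1(ry)\le r(a\cdot y+\eps/2)\le\sum_j(a_j+\eps)q_j .
\end{equation}
Now let $\Pr(A_j)\le tx_j$ with $t$ small. Proposition \ref{prop:jump} and Lemma \ref{lem:tools}(b) give
\[
\Pr(A)\le t\sum_j(a_j+\eps)x_j+4\eps t\max_jx_j ,
\]
uniformly over the events and the factors. Let $t\downarrow0$ and then $\eps\downarrow0$.

Under Assumption \ref{C} we have $R_1=R$, which is concave by Section \ref{sec:rv}. The last assertion follows from (a) and (b), because $R_1(1,\dots,1)=0$ implies $R_1\equiv0$.
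\end{proof}

\subsection{Rates under asymptotic tail independence}

We now ask how much of the speed of convergence to zero survives aggregation.

\begin{Theorem}\label{thm:rate}
Let Assumptions \ref{A} and \ref{B} hold. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous, concave, increasing and unbounded, with $\psi(0)=0$. Suppose that for some $C_0\ge1$,
\begin{equation}\label{eq:psi}
\Gamma_1(u)\le C_0\,\ov u\,e^{-\psi(\log(1/\ov u))},\qquad u\in(0,1]^d .
\end{equation}
Then for every $\eps\in(0,1)$ there is $b>0$ such that
\[
\Gamma(u)\le\ov u\,e^{-(1-\eps)\psi(\log(1/\ov u))}+2\,\ov u^{\,1+b},\qquad u\in(0,1]^d .
\]
\end{Theorem}

If $\psi(s)=o(s)$, the second term is negligible, and the rate is conserved on the logarithmic scale. The proof needs a bound on the large jumps of one factor.

\begin{Lemma}\label{lem:large}
In the setting of Theorem \ref{thm:rate}, suppose also that $\psi(s)\le s/(2d)$, and put $\varphi=(1-\eps)\psi$. There is $K>1$ such that, for all $\bX$ and $L_1,\dots,L_d$ as in Lemma \ref{lem:one},
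\[
\E\big[g\,e^{\varphi(\log g)}\1_{\{g>K\}}\big]\le ch .
\]
\end{Lemma}
\begin{proof}
Let $B_{j,1}$ be the sure event. For $n\ge2$ put $B_{j,n}=\{L_j>e^n\}$ and $w_{j,n}=e^n\Pr(B_{j,n})\le1$. Then
\begin{equation}\label{eq:w}
\sum_j\sum_{n\ge2}w_{j,n}\le2\sum_j\E[L_j\1_{\{L_j>4\}}]\le8h .
\end{equation}
For $i\in\{1,2,\dots\}^d$ let $m$ be the arithmetic mean and $n$ the maximum of its entries, and put $P_i=\Pr(\bigcap_jB_{j,i_j})$. If each $i_j$ is the largest index for which $B_{j,i_j}$ occurs, then $\log g\le m+1$. With $m_0=\log K-1\ge2$, the expectation is therefore at most
\[
e^2\sum_{i:\,m>m_0}e^{m+\varphi(m)}P_i .
\]

First consider the terms in which some entry of $i$ is $1$. Then $m\le n-(n-1)/d$ and $\varphi(m)\le n/(2d)$. If $i_j=n$, then $P_i\le e^{-n}w_{j,n}$, so the term is at most $e^{1-n/(2d)}w_{j,n}$. At most $n^{d-1}$ indices $i$ belong to a given pair $(j,n)$. By \eqref{eq:w} these terms sum to at most $8eh\sup_{n>m_0}n^{d-1}e^{-n/(2d)}$.

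In the other terms all entries are at least $2$. Put $w=\max_jw_{j,i_j}$. The geometric mean of the $\Pr(B_{j,i_j})$ is at most $we^{-m}\le e^{-m}$. Hence
\[
P_i\le C_0we^{-m-\psi(m)}\qquad\text{and}\qquad P_i\le we^{-n}.
\]
Combining these bounds with exponents $1-\eps/2$ and $\eps/2$ gives
\[
e^{m+\varphi(m)}P_i\le C_0e^{-\eps\psi(m_0)/2}\,e^{-\eps(n-m)/2}\sum_jw_{j,i_j}.
\]
We have $n-m\ge\max_l|i_l-i_j|/d$. So for fixed $j$ and $i_j$, the sum of $e^{-\eps(n-m)/2}$ over the other entries is bounded in terms of $d$ and $\eps$. By \eqref{eq:w} these terms sum to at most a constant times $he^{-\eps\psi(m_0)/2}$. In both cases the coefficient of $h$ tends to zero as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Suppose first that $\psi(s)\le s/(2d)$. Take $\varphi$ and $K$ from Lemma \ref{lem:large}, and put $\eta=c/(4K)$. For given aggregate events let $s=\log(1/G_0)$. Let $y_k=\log g_k$ if $g_k>K$ and $y_k=0$ otherwise, and put $S=\sum_ky_k$. By Lemmas \ref{lem:one} and \ref{lem:large}, both
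\[
G_k\prod_{i\le k,\ g_i\le K}g_i^\eta\qquad\text{and}\qquad G_k\exp\Big(\sum_{i\le k}\varphi(y_i)\Big)
\]
are supermartingales. On $A$ they converge to $e^{\eta(s-S)}$ and $\exp(\sum_k\varphi(y_k))$. By Fatou's lemma, for $z\ge0$,
\begin{equation}\label{eq:two}
\Pr\big(A,\ S<(1-\eps)s\big)\le G_0e^{-\eta\eps s},\qquad\Pr\Big(A,\ \sum_k\varphi(y_k)\ge z\Big)\le G_0e^{-z}.
\end{equation}
The function $\varphi$ is concave and subadditive. So $S\ge(1-\eps)s$ implies $\sum_k\varphi(y_k)\ge(1-\eps)^2\psi(s)$, and
\[
\Pr(A)\le G_0\big(e^{-(1-\eps)^2\psi(s)}+e^{-\eta\eps s}\big).
\]
The right side increases with $G_0$, so we may replace $G_0$ by $\ov u$. For general $\psi$, apply this to $\min(\psi(s),s/(2d))$, which adds at most one more term of the form $\ov u^{\,1+b}$. Replacing $\eps$ by $\eps/2$ completes the proof.
\end{proof}

The following corollary covers hidden regular variation with $\alpha_0>\alpha$.

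\begin{Corollary}\label{cor:poly}
Under Assumption \ref{A} the following statements are equivalent.
\begin{enumerate}
\item[(a)] Assumption \ref{B} holds and $\Gamma_1(t,\dots,t)=O(t^{1+b})$ for some $b>0$.
\item[(b)] There is $b>0$ with $\Gamma(u)\le\ov u^{\,1+b}$ for all $u$.
\item[(c)] There is $b>0$ with $\Gamma(t,\dots,t)=O(t^{1+b})$.
\end{enumerate}
\end{Corollary}
\begin{proof}
Assume (a), say $\Gamma_1(t,\dots,t)\le C_0t^{1+b}$ with $C_0\ge1$, and put $z=\Gamma_1(u)/C_0$. Then $\min_ju_j\ge z$ and $\max_ju_j\ge z^{1/(1+b)}$, so $\ov u\ge z^{1-b/(d(1+b))}$. Thus \eqref{eq:psi} holds with a linear $\psi$. Theorem \ref{thm:rate} gives $\Gamma(u)\le3\ov u^{\,1+b'}$ for some $b'>0$. By \eqref{eq:super}, $\Gamma(u)^n\le3\ov u^{\,n(1+b')}$ for all $n$, which proves (b). Clearly (b) implies (c). Finally, (c) implies (a) by Theorem \ref{thm:main}(a) and $\Gamma_1\le\Gamma$.
\end{proof}

The exponent itself need not be conserved, as Example \ref{ex:mo} shows. In the boundary case $\alpha_0=\alpha$ the conservation law can hold exactly at the hidden level.

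\begin{Theorem}\label{thm:hidden}
Let Assumptions \ref{B} and \ref{C} hold, and put $\chi(t)=\wh C(t,\dots,t)/t$. Suppose that $s\mapsto\chi(e^{-s})$ is in $\RV_{-\beta}$ with $\beta>0$, and that $\wh C(tx)/(t\chi(t))\to T(x)$ for all $x\in(0,\infty)^d$. Suppose further that \eqref{eq:psi} holds with $\psi(s)=\beta'\log(1+s)$ for some $\beta'>\beta/2$. Then
\[
\lim_{t\downarrow0}\frac{\Gamma(tx)}{\wh C(t,\dots,t)}=T(x),\qquad x\in(0,\infty)^d .
\]
\end{Theorem}
\begin{proof}
Only the upper bound needs proof. The function $\chi$ is slowly varying at zero, so $T$ is homogeneous of order one and concave. Choose $a\ge0$ with $a\cdot x=T(x)$ and $a\cdot y\ge T(y)$ for all $y$. Fix $\eps\in(0,1/4)$ with $2(1-\eps)\beta'>\beta$. We use the notation of the proof of Theorem \ref{thm:rate}, applied to $\min(\psi(s),s/(2d))$.

Let $\Pr(A_j)\le tx_j$. We may assume $\Pr(A)\ge t\chi(t)^2$, so that $s\sim\log(1/t)$ uniformly over the events. Remove from $A$ the following three events:
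\begin{itemize}
\item the event $S<(1-\eps)s$;
\item the event that the $y_k$ can be split into two groups, each with sum at least $\eps s$;
\item the exceptional set of Lemma \ref{lem:tools}(a) with $\xi=\chi(t)^{-2}$.
\end{itemize}
On the second event $\sum_k\varphi(y_k)\ge2\varphi(\eps s)$. By \eqref{eq:two} and Lemma \ref{lem:tools}(a), the probability removed is
\[
O\big(te^{-\eta\eps s}+ts^{-2(1-\eps)\beta'}+t\chi(t)^2\big)=o(t\chi(t)).
\]

On the rest of $A$ some $y_k$ is at least $\eps s$. Otherwise a partial sum would lie in $[\eps s,2\eps s)$, and the remaining terms would sum to at least $(1-3\eps)s\ge\eps s$, giving a split. The other $y_i$ then sum to less than $\eps s$. Hence $g_k>e^{(1-2\eps)s}$, while $g_i\le e^{\eps s}$ for $i\ne k$ and small $t$. Each $L_{j,i}$ is within a factor $\xi^2=e^{o(s)}$ of $g_i$. So $J_{K'}$ occurs for $K'=e^{(1-3\eps)s}$.

The argument for \eqref{eq:grid} gives $\wh C(q)\le\chi(\max_jq_j)\sum_j(a_j+\eps)q_j$ for small $q$. By regular variation, $\sup_{r\le1/K'}\chi(r)\sim(1-3\eps)^{-\beta}\chi(t)$. Lemma \ref{lem:tools}(b) now yields
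\[
\limsup_{t\downarrow0}\frac{\Gamma(tx)}{t\chi(t)}\le(1-3\eps)^{-\beta}\Big(T(x)+\eps\sum_jx_j\Big).
\]
Let $\eps\downarrow0$.
\end{proof}

\section{Asymptotic behavior of the MME and the MES}\label{sec:mes}

\subsection{The worst case over all aggregates}

In this subsection $d=2$ and Assumption \ref{C} holds. The function $-\log\Gamma(e^{-x},e^{-y})$ is increasing on $[0,\infty)^2$, and it is subadditive by \eqref{eq:super}. It is at least $\max(x,y)$. It is at most $x+y$, because the two risks may use different factors. By Fekete's lemma the limit
\[
\Lambda(x,y)=\lim_{s\to\infty}-s^{-1}\log\Gamma(e^{-sx},e^{-sy})
\]
exists, and
\begin{equation}\label{eq:fekete}
\Gamma(e^{-x},e^{-y})\le e^{-\Lambda(x,y)}.
\end{equation}
The function $\Lambda$ is increasing, homogeneous, convex and $1$-Lipschitz in each argument.

Let $\HH$ be the set of $(a,b)\in[0,1]^2$ such that
\begin{equation}\label{eq:hyper}
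\E\big[f_1(X^{(1)})^af_2(X^{(2)})^b\big]\le\big(\E f_1(X^{(1)})\big)^a\big(\E f_2(X^{(2)})\big)^b
\end{equation}
for all increasing $f_1,f_2$ that are bounded and bounded away from zero. The \emph{monotone correlation} $\rho$ is the positive part of the supremum of $\operatorname{Corr}(f_1(X^{(1)}),f_2(X^{(2)}))$ over bounded increasing functions; compare \cite{KS}. The next lemma adapts the classical arguments of \cite{AG} to increasing functions.

\begin{Lemma}\label{lem:ribbon}
A point $(a,b)\in[0,1]^2$ lies in $\HH$ if and only if $\Lambda(x,y)\ge ax+by$ for all $x,y\ge0$. Moreover
\[
\Lambda(x,y)=\max_{(a,b)\in\HH}(ax+by),\qquad\HH\subset\HH_\rho:=\{(a,b)\in[0,1]^2:\ \rho^2ab\le(1-a)(1-b)\}.
\]
\end{Lemma}
\begin{proof}
By \eqref{eq:fekete}, the inequality for $\Lambda$ is equivalent to $\Gamma(u,v)\le u^av^b$ for all $u,v\in(0,1]$. If $(a,b)\in\HH$, then $(M_{1,k}+\eps)^a(M_{2,k}+\eps)^b$ is a supermartingale. Letting $k\to\infty$ and $\eps\downarrow0$ gives this bound.

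Conversely, assume the bound. It suffices to prove \eqref{eq:hyper} for functions with finitely many values. The products $W_j=\prod_{k\le n}f_j(X_k^{(j)})$ then take a number of values that is polynomial in $n$. For each pair of values $w_1,w_2$, the bound and Markov's inequality give
\[
w_1^aw_2^b\Pr(W_1\ge w_1,W_2\ge w_2)\le(\E W_1)^a(\E W_2)^b .
\]
Sum over the values, take $n$th roots and let $n\to\infty$.

The formula for $\Lambda$ follows, because its subgradients at interior points lie in $[0,1]^2$ and $\HH$ is compact. Finally, insert $f_j=1+\eps\phi_j$ in \eqref{eq:hyper}, with $\phi_j$ centered, bounded and increasing. The terms of order $\eps^2$ give
\[
2ab\operatorname{Cov}(\phi_1,\phi_2)\le a(1-a)\operatorname{Var}\phi_1+b(1-b)\operatorname{Var}\phi_2 .
\]
Optimizing over the scale of $\phi_1$ proves $\HH\subset\HH_\rho$.
\end{proof}

Fix a continuous distribution function $F$ on $[0,\infty)$ with $\ov F=1-F\in\RV_{-\alpha}$, $\alpha>1$, and let $t_p$ be its $(1-p)$-quantile. Let $\MES^*(p)$ and $\MME^*(p)$ be the suprema of $\MES(p)$ and $\MME(p)$ over all aggregates with both margins equal to $F$.

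\begin{Theorem}\label{thm:mes}
Let $d=2$, let Assumption \ref{C} hold, and let $F$ be as above.
\begin{enumerate}
\item[(a)] If Assumption \ref{B} fails, then for every $p\in(0,1)$ the values $\MES^*(p)$ and $\MME^*(p)$ are those of the comonotone pair $Z_1=Z_2$.
\item[(b)] If Assumption \ref{B} holds and $\wh C$ has tail dependence function $R$, then
\[
\lim_{p\downarrow0}\frac{\MES^*(p)}{t_p}=\int_0^\infty R(x^{-\alpha},1)\dd x,\qquad\lim_{p\downarrow0}\frac{\MME^*(p)}{t_p}=\int_1^\infty R(x^{-\alpha},1)\dd x .
\]
\item[(c)] In all cases $\MES^*(p)=p^{-\theta+o(1)}$ and $\MME^*(p)=p^{-\theta'+o(1)}$ as $p\downarrow0$, where
\begin{align*}
\theta&=\max_{x\ge0}\big(1+x/\alpha-\Lambda(x,1)\big)=1-\max\{b:(1/\alpha,b)\in\HH\},\\
\theta'&=\max_{x\ge1}\big(1+x/\alpha-\Lambda(x,1)\big).
\end{align*}
\item[(d)] We have
\[
\frac{\rho^2}{\alpha-1+\rho^2}\le\theta\le\frac1\alpha .
\]
Here $\theta<1/\alpha$ if and only if Assumption \ref{B} holds and $\wh C(t,t)=O(t^{1+b})$ for some $b>0$. Further, $\theta=0$ if and only if $\wh C(u,v)\le uv$ for all $u,v$, and then $\MES^*(p)$ is the mean of $F$.
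\end{enumerate}
\end{Theorem}
\begin{proof}
For every aggregate with margins $F$,
\begin{equation}\label{eq:int}
\MES(p)=\frac1p\int_0^\infty\wh C_{\bZ}(\ov F(z),p)\dd z,\qquad\MME(p)=\frac1p\int_{t_p}^\infty\wh C_{\bZ}(\ov F(z),p)\dd z .
\end{equation}

(a) Add the coordinates of a spare factor to the sums in the proof of Theorem \ref{thm:main}(a), and transform the margins to $F$. The survival copulas of these aggregates approach their upper bound $\min(u,v)$. Use dominated convergence in \eqref{eq:int}.

(b) Bound $\wh C_{\bZ}$ by $\Gamma$ and substitute $z=xt_p$. By Theorem \ref{thm:main} and monotonicity, $\Gamma(\ov F(xt_p),p)/p\to R(x^{-\alpha},1)$. This integrand is at most $\min(1,\ov F(xt_p)/\ov F(t_p))$, so Potter's bounds justify dominated convergence. The same argument with $\wh C$ in place of $\Gamma$ shows that a single factor attains both limits.

(c) Put $s=\log(1/p)$ and $z=e^{sx/\alpha}$ with $x>0$, so that $\ov F(z)=e^{-sx+o(s)}$. By \eqref{eq:supcop} and \eqref{eq:int},
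\[
\MES^*(p)\ge z\,\Gamma(\ov F(z),p)/p=e^{s(1+x/\alpha-\Lambda(x,1))+o(s)} .
\]
For $x>1$ we have $z-t_p\sim z$, and the same bound holds for $\MME^*(p)$. This gives the lower bounds.

Let $0<\eps<1-1/\alpha$. Then $\ov F(z)\le z^{-\alpha(1-\eps)}$ for all $z\ge z_0$, with some $z_0\ge1$. By \eqref{eq:fekete},
\[
\MES^*(p)\le z_0+\frac s\alpha\int_0^\infty e^{s(1+x/\alpha-\Lambda((1-\eps)x,1))}\dd x .
\]
For the MME the term $z_0$ is absent and the integral starts at $1+o(1)$. Since $\Lambda(x,1)\ge x$, the exponent tends to $-\infty$ linearly in $x$. The exponential order of each integral is therefore the maximum of its exponent. Let $\eps\downarrow0$, and note that $\theta\ge1-\Lambda(0,1)=0$. The second formula for $\theta$ follows from Lemma \ref{lem:ribbon}.

(d) The lower bound restates $(1/\alpha,1-\theta)\in\HH_\rho$. The function $1+x/\alpha-\max(x,1)$ attains its maximum $1/\alpha$ only at $x=1$. Hence $\theta\le1/\alpha$, with strict inequality exactly when $\Lambda(1,1)>1$. By \eqref{eq:fekete} this is statement (c) of Corollary \ref{cor:poly}. If $\theta=0$, then $\rho=0$, so $\wh C(u,v)\le uv$. Conversely, this inequality and Hoeffding's covariance formula give $(1,1)\in\HH$. Then $\Gamma(u,v)=uv$, and \eqref{eq:int} gives the last claim.
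\end{proof}

\begin{Remark}
Consider a separated copula with hidden regular variation and $\alpha_0>\alpha$. By (d), the MES of every aggregate is smaller than its Value-at-Risk by a fixed power of $p$. On the other hand, if $\wh C(u,v)>uv$ at a single point, then the worst-case MES diverges at a polynomial rate, for every $\alpha>1$. The threshold $\alpha_0<1+\alpha$, which governs divergence for one pair in \cite{DF}, plays no role in this conclusion.
\end{Remark}

\subsection{Illustrative models and examples}

We begin with the two copula models considered in \cite{DF}.

\begin{Example}[Gaussian copula]
Let the correlation be $\rho\in(0,1)$. Nelson's theorem \cite{Nelson} states that $\E[f_1f_2]\le\|f_1\|_{p_1}\|f_2\|_{p_2}$ for functions of the two coordinates whenever $p_1,p_2>1$ and $(p_1-1)(p_2-1)\ge\rho^2$. Together with Lemma \ref{lem:ribbon} this gives $\HH=\HH_\rho$, and the monotone correlation is $\rho$. Hence
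\begin{equation}\label{eq:gauss}
\Lambda(1,1)=\frac2{1+\rho},\qquad\theta=\frac{\rho^2}{\alpha-1+\rho^2}.
\end{equation}
\end{Example}

\begin{Example}[Marshall--Olkin copula]\label{ex:mo}
Let $\wh C(u,v)=uv\min(u^{-\gamma_1},v^{-\gamma_2})$ with $\gamma_1,\gamma_2\in(0,1)$. We show that $\HH=\HH_\rho$ with $\rho=\sqrt{\gamma_1\gamma_2}$, so that \eqref{eq:gauss} holds again. The lower tail of this model is dependent, so \eqref{eq:hyper} fails for general functions whenever $a+b>1$. That monotonicity can restore hypercontractivity was observed on the Poisson space in \cite{NPY}.

Realize the copula by $Y_j=\min(U_0,U_j)$, with independent exponential variables $U_0,U_1,U_2$ of rates $1$, $1/\gamma_1-1$ and $1/\gamma_2-1$. The correlation of the indicators of $\{Y_1>t\}$ and $\{Y_2>t\}$ tends to $\sqrt{\gamma_1\gamma_2}$ as $t\downarrow0$. Lemma \ref{lem:ribbon} gives $\HH\subset\HH_{\sqrt{\gamma_1\gamma_2}}$.

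For the converse, fix $j$ and $q>1$, and put $\lambda=1/\gamma_j-1$ and $p=1+\gamma_j(q-1)$. We claim that
\begin{equation}\label{eq:mo}
\|\E[f(Y_j)\mid U_0]\|_q\le\|f(Y_j)\|_p
\end{equation}
for increasing $f$ that are bounded and bounded away from zero. By approximation we may assume that $f$ is smooth with bounded derivative. Define
\[
\Phi(t,w)=\E f(t+\min(w,U_j))=f(t)+\int_0^we^{-\lambda y}f'(t+y)\dd y,\qquad N(t)^q=\int_0^\infty e^{-w}\Phi(t,w)^q\dd w .
\]
Then $\partial_t\Phi=\partial_w\Phi+\lambda(\Phi-f(t))$. Integration by parts and Jensen's inequality give
\[
(N^q)'\ge N^q-f^q+q\lambda(N^q-fN^{q-1}).
\]
Since $f$ is increasing, $r=f/N\le1$. By the weighted inequality of arithmetic and geometric means,
\[
\frac{N'}N\ge\int_r^1(y^{q-1}+\lambda)\dd y\ge(1+\lambda)\int_r^1y^{p-1}\dd y=\frac{1+\lambda}p(1-r^p).
\]
Thus $(N^p)'\ge(1+\lambda)(N^p-f^p)$. Multiplying by $e^{-(1+\lambda)t}$ and integrating over $t>0$ gives $N(0)^p\le\E f(Y_j)^p$, which is \eqref{eq:mo}.

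The variables $Y_1,Y_2$ are independent given $U_0$. Apply H\"older's inequality with conjugate exponents $q_1,q_2$, and then \eqref{eq:mo}. This gives $(1/p_1,1/p_2)\in\HH$ whenever $p_1,p_2>1$ and $(p_1-1)(p_2-1)=\gamma_1\gamma_2$. By Lemma \ref{lem:ribbon}, $\HH$ is closed and is stable under decreasing $a$ or $b$. So $\HH=\HH_{\sqrt{\gamma_1\gamma_2}}$, and the same lemma shows that $\rho=\sqrt{\gamma_1\gamma_2}$.

For $\gamma_1=\gamma_2=\gamma$, one factor has $\wh C(t,t)=t^{2-\gamma}$, whereas $\Gamma(t,t)=t^{2/(1+\gamma)+o(1)}$ is of strictly larger order. If $\alpha(1-\gamma)>1$, the MES of one factor is bounded by \eqref{eq:int}, while $\MES^*(p)$ grows with exponent $\gamma^2/(\alpha-1+\gamma^2)$.
\end{Example}

\begin{Example}[Other copulas]
By Lemma \ref{lem:sep}, a copula with a positive density and both tail dependence coefficients below one is separated. Hence \eqref{eq:law} and Theorem \ref{thm:mes}(b) hold for non-degenerate Student and Gumbel copulas. Clayton and Frank copulas with positive parameter have $\wh C(t,t)=O(t^2)$, so $0<\theta<1/\alpha$.

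Separation cannot be read from the upper tail. The copula with density $2$ on $(0,\frac12)^2\cup(\frac12,1)^2$ has $\wh C(t,t)=2t^2$ for small $t$, and the MES of one factor is bounded. Yet the numbers of exceedances of the median in the two coordinates are identical.
\end{Example}

\begin{Example}[Bernoulli mixture]
With probability $1/2$ let a factor consist of two independent Pareto$(\alpha)$ variables. Otherwise let it be $(V,V)$, where $\Pr(V>z)=z^{-\alpha}(1+\log z)^{-\beta}$ for $z\ge1$ and $\beta>0$. The copula satisfies the conditions of Lemma \ref{lem:sep}. Further, $\wh C(u,v)=w(\min(u,v))+O(uv)$ with $w$ increasing and $w(t)\sim\alpha^\beta t(\log(1/t))^{-\beta}$. Theorem \ref{thm:hidden} applies with $\beta'=\beta$, and $\Gamma(tx,ty)\sim w(t)\min(x,y)$.
\end{Example}

\begin{Example}[Dynamic models]
Stationary workloads $\sup_{n\ge0}\sum_{k\le n}(X_k^{(j)}-c_j)$ are aggregates of the inputs. Stationary GARCH(1,1) variances are aggregates of the squared innovations. Suppose that the input pairs, or the pairs of squared innovations, are iid with continuous margins and a separated, asymptotically tail independent copula. Then the two outputs are asymptotically tail independent by Theorem \ref{thm:main}, with no moment or renewal conditions beyond their finiteness. For diagonal recurrence equations, asymptotic independence is proved under different assumptions in \cite{MW}.

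Next, let the conditional copula of a daily pair depend on the past in any way, subject to being bounded above pointwise by a separated copula $C_0$ with tail dependence function $R$. Take $\Q=\{C:C\le C_0\}$. Then Assumption \ref{B} holds and $\Gamma_1=\wh C_0$. So \eqref{eq:law} holds for the worst case over all horizons, all increasing functionals and all such dynamics.
\end{Example}

\section{Conclusion}\label{sec:concl}

Under Assumption \ref{A}, monotone aggregation obeys a dichotomy. Either it can produce almost perfect dependence, or the worst-case tail dependence function is the least concave majorant of that of one factor. For iid factors with a separated copula, asymptotic tail independence is thus inherited by every aggregate, however large or nonlinear. The hidden index and the boundedness of the MES are not inherited, and Lemma \ref{lem:ribbon} and Theorem \ref{thm:mes} describe how far they can deteriorate.

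Assumption \ref{A} excludes spillover from the past of one coordinate into the marginal law of another. Some such restriction is needed: if $X_k^{(2)}=X_{k-1}^{(1)}$ for an iid sequence $X_k^{(1)}$, then each pair has independent coordinates, but two aggregates can coincide. It would be useful to know how much spillover the conservation law tolerates. We have also not determined $\Gamma$ at fixed levels for separated copulas, a problem whose Gaussian case is settled by \cite{Borell}.

\begin{thebibliography}{99}
\bibitem{AG} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4 (1976).
\bibitem{BCR} F. Barthe, P. Cattiaux and C. Roberto. Interpolated inequalities between exponential and Gaussian, Orlicz hypercontractivity and isoperimetry. \emph{Rev. Mat. Iberoam.} 22 (2006).
\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
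\bibitem{Borell} C. Borell. Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70 (1985).
\bibitem{CEHZ} J.-J. Cai, J. H. J. Einmahl, L. de Haan and C. Zhou. Estimation of the marginal expected shortfall: the mean when a related variable is extreme. \emph{J. R. Stat. Soc. B} 77 (2015).
\bibitem{CM} J.-J. Cai and E. Musta. Estimation of the marginal expected shortfall under asymptotic independence. arXiv:1709.04285.
\bibitem{DF} B. Das and V. Fasen. Risk contagion under regular variation and asymptotic tail independence. arXiv:1603.09406.
\bibitem{DF2} B. Das and V. Fasen-Hartmann. Hidden regular variation, copula models, and the limit behavior of conditional excess risk measures. arXiv:1802.01936.
\bibitem{DF3} B. Das and V. Fasen-Hartmann. Aggregating heavy-tailed random vectors: from finite sums to L\'evy processes. Preprint, 2023.
\bibitem{DFK} B. Das, V. Fasen-Hartmann and C. Kl\"uppelberg. Tail probabilities of random linear functions of regularly varying random vectors. \emph{Extremes} 25 (2022).
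\bibitem{DNV} C. De Vecchi, M. Nendel and S. Vanduffel. Hidden dependence and aggregate tail risk. arXiv:2606.30193.
\bibitem{EG} O. Etesami and A. Gohari. Maximal rank correlation. \emph{IEEE Commun. Lett.} 20 (2016).
\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem{Kakutani} S. Kakutani. On equivalence of infinite product measures. \emph{Ann. of Math.} 49 (1948).
\bibitem{KLLM} P. Keevash, N. Lifshitz, E. Long and D. Minzer. Hypercontractivity for global functions and sharp thresholds. \emph{J. Amer. Math. Soc.} 37 (2024).
\bibitem{KS} G. Kimeldorf and A. R. Sampson. Monotone dependence. \emph{Ann. Statist.} 6 (1978).
\bibitem{LS} G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Trans. Amer. Math. Soc.} 309 (1988).
\bibitem{MW} S. Mentemeier and O. Wintenberger. Asymptotic independence ex machina: extreme value theory for the diagonal SRE model. \emph{J. Time Series Anal.} 43 (2022).
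\bibitem{Miclo} L. Miclo. On hyperboundedness and spectrum of Markov operators. \emph{Invent. Math.} 200 (2015).
\bibitem{Nelson} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12 (1973).
\bibitem{NPY} I. Nourdin, G. Peccati and X. Yang. Restricted hypercontractivity on the Poisson space. \emph{Proc. Amer. Math. Soc.} 148 (2020).
\bibitem{Resnick} S. I. Resnick. Hidden regular variation, second order regular variation and asymptotic independence. \emph{Extremes} 5 (2002).
\bibitem{W} H. S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28 (1975).
\end{thebibliography}

\end{document}
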